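# Minimax Rates for Functional Mixed Membership Models: The Role of the Cross-Covariance Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional mixed membership model describes each curve as a convex combination of correlated Gaussian features. We determine how well the features and memberships can be learned from $N$ curves when neither the allocations nor their distribution is known. We work with a finite basis, a fixed common grid, and a known graph recording which features may be correlated. We assume affinely independent means, a rank condition on the covariances, and a nondegenerate allocation law. A feature is estimable at rate $N^{-1/2}$ exactly when its closed neighborhood in the graph contains that of no other feature, and then no subject needs to be close to pure. For every other feature, the minimax rate is $(\log N)^{-2}$ when a fixed fraction of subjects is pure in each feature, and $(\log\log N/\log N)^2$ when nearly pure subjects have polynomial frequency. These slow rates apply to all features if the cross-covariances are unrestricted. A second graph condition decides whether the best predictor of a subject's membership can be learned at a nearly parametric rate or only at the slow rates. One estimator attains all the upper bounds, and we prove corresponding contraction results for a Dirichlet process posterior on a compact parameter set.

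## 1 Introduction

Mixed membership models place each statistical unit between several latent types (Pritchard et al., 2000; Blei et al., 2003). Marco et al. (2024) brought this idea to functional data. In their model, a curve is a convex combination of $K$ Gaussian processes, called *features*, which may be cross-correlated. In their study of electroencephalography (EEG) in autism, the features represent aperiodic and periodic brain activity, and a child's *allocation* gives the proportions in which they are mixed. The scientific questions are what the pure features look like and where each child lies between them.

Marco et al. (2024) prove weak posterior consistency when the allocations are known, and leave the case of unknown allocations open. The obstacle is their *rescaling problem*: moving the features apart and contracting the allocations leaves the likelihood unchanged. They address it through *separability*, which requires a pure subject for each feature.

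Most theory for related models takes one of two routes. The first imposes separability or another geometric condition on the allocations (Arora et al., 2012; Huang et al., 2016; Qing, 2026; Patanè et al., 2026). The second gives them a Dirichlet law (Yurochkin et al., 2019; Do et al., 2025; Nguyen and Ho, 2026). The closest result for random features is that of Dharmawan and Chin (2026). They prove identifiability for two independent scalar features with Beta allocations, and show that identification is weak. With a nonparametric allocation law the model is an infinite Gaussian location-scale mixture, and such mixtures can fail to be identifiable even along a known smooth curve of parameters (Nguyen and Nguyen, 2026). We know of no earlier rates of estimation for this model with a nonparametric allocation law.

In this paper, we find the minimax rate for each feature under every pattern of vanishing cross-covariances. The basis, the grid, $K$ and the pattern are fixed and known, and the truth satisfies Assumptions 1 and 2 below. Let $\Gamma_k$ consist of feature $k$ and the features that may be correlated with it. When each feature has a fixed positive fraction of pure subjects, the rates are as follows.

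| Position of $\Gamma_k$ among the other $\Gamma_l$ | Mean and covariance of feature $k$ | Best predictor of membership in feature $k$ |
|---|---|---|
| Contains none and is contained in none | $N^{-1/2}$ | $N^{-1/2}$, up to logarithms |
| Contains none, but is contained in one | $N^{-1/2}$ | $(\log N)^{-2}$ |
| Contains one | $(\log N)^{-2}$ | $(\log N)^{-2}$ |

The fast rates require no pure subjects. With unrestricted cross-covariances, every feature falls in the last row, so separability identifies the features but makes them estimable only at a logarithmic rate. We also show that the fast rates return if the features are uncorrelated at two known locations and have distinct variance ratios there.

Several ideas in the proofs come from elsewhere. The ordering of neighborhoods, and its link to the linear symmetries of a zero pattern, appears in work on Gaussian graphical models by Draisma et al. (2013). Identification through heteroskedasticity (Rigobon, 2003) and the elimination of a mixing law by moment restrictions (Bonhomme, 2012) come from econometrics. Taveira Blomenhofer et al. (2022) study finite Gaussian mixtures through sums of powers of quadrics. Logarithmic rates for support boundaries are known under additive noise of known law (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021), and our lower bounds use moment matching (Cai and Low, 2011; Wu and Yang, 2020). Our treatment of individual memberships adapts Tweedie's formula (Efron, 2011).

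Section 2 defines the model and studies the rescaling problem. Section 3 states the minimax and posterior results. Section 4 gives examples, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Functional Mixed Membership with Unknown Allocations

Let $K\ge2$ and $d=K-1$. Let $\Delta\subset\mathbb R^K$ be the unit simplex, with vertices $e_1,\dots,e_K$, and let $\mathbb H=\{z:\mathbf 1'z=1\}$. Given a vector $\mathbf B(\cdot)$ of $P$ basis functions, the model of Marco et al. (2024) is

$$
Y_i(t_j)=\sum_{k=1}^K Z_{ik}f_i^{(k)}(t_j)+\sigma\varepsilon_{ij},\qquad f_i^{(k)}=\mathbf B'\Big(\nu_k+\sum_{m=1}^M\chi_{im}\phi_{km}\Big),
$$

for $i\le N$ and $j\le n$. The variables $\chi_{im}$ and $\varepsilon_{ij}$ are independent standard normal. Independently of them, we draw the allocations $z_i=(Z_{i1},\dots,Z_{iK})'$ i.i.d. from an unknown law $G$ on $\Delta$.

We assume that $\mathbf S=[\mathbf B(t_1)\cdots\mathbf B(t_n)]$ has rank $P<n$, and change the basis so that $\mathbf S\mathbf S'=I$. Write $\Sigma_{kl}=\sum_m\phi_{km}\phi_{lm}'$. The coefficient vector $W=\mathbf SY$ satisfies

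$$
W\mid z\sim\mathcal N\{\mu(z),\Sigma(z)+\sigma^2I\},\qquad \mu(z)=\sum_kz_k\nu_k,\qquad\Sigma(z)=\sum_{k,l}z_kz_l\Sigma_{kl}.
$$

The residual $Y-\mathbf S'W$ is independent Gaussian noise, and its second moment determines $\sigma^2$.

Our parameter is $\theta=(\mu,\Sigma,\sigma^2)$, viewed as a point of a Euclidean space. It contains each $\nu_k$, each $\Sigma_{kk}$ and each $\Sigma_{kl}+\Sigma_{lk}$; the antisymmetric part of $\Sigma_{kl}$ does not enter the likelihood. Let $\mathbb P_{\theta,G}$ denote the law of $Y$. A single noisy curve does not determine its allocation, so the target for an individual is the *membership score*

$$
\zeta_{\theta,G}(y)=\mathbb E_{\theta,G}(z\mid Y=y).
$$

### 2.1 The Cross-Covariance Graph

Let $\Gamma$ be a graph on $\{1,\dots,K\}$, and let $\Gamma_k$ consist of $k$ and its neighbors. Let $\Theta_\Gamma$ be the set of parameters arising from the model when $\sigma^2>0$ and $\Sigma_{kl}=0$ for $l\notin\Gamma_k$. The complete graph gives the model of Marco et al. (2024), and the empty graph gives independent features.

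We call feature $k$ **rigid** if there is no $l\ne k$ with $\Gamma_l\subseteq\Gamma_k$. We call it **unnested** if, in addition, there is no $l\neq k$ with $\Gamma_k\subseteq\Gamma_l$.

Let $\mathcal Q_\Gamma=\operatorname{span}\{z_kz_l:l\in\Gamma_k\}$, and define the *rescaling group*

$$
\mathcal R_\Gamma=\{T\in GL_K(\mathbb R):\ \mathbf 1'T=\mathbf 1',\ \ \mathcal Q_\Gamma\circ T=\mathcal Q_\Gamma\}.
$$

Write $\theta T=(\mu\circ T,\Sigma\circ T,\sigma^2)$, and let $TG$ be the image of $G$ under $T$. Our definitions extend to compactly supported laws on $\mathbb H$, and the rescaling problem is the identity $\mathbb P_{\theta T,G}=\mathbb P_{\theta,TG}$.

**Lemma 2.1.** *Let $T\in\mathcal R_\Gamma$.*

1. *If $k$ is rigid, then $Te_k=e_\tau$ for some $\tau$. If $k$ is unnested, then also $(Tz)_\tau=z_k$ for all $z$.*
2. *For any $k$ with $T_{kk}\ne0$, we have $T_{lk}=0$ for $l\notin\Gamma_k$.*

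### 2.2 Regular Parameters

Choose affine coordinates $u=(u_1,\dots,u_d)'$ on $\mathbb H$. Let $1,h_1,\dots,h_r$ be a basis for the functions on $\mathbb H$ spanned by the constants and $\mathcal Q_\Gamma$. Thus $r=\dim\mathcal Q_\Gamma-1$ for the complete graph, and $r=\dim\mathcal Q_\Gamma$ otherwise. On $\mathbb H$ we can write

$$
\mu(z)=\mu_\circ+\sum_{j=1}^du_j(z)a_j,\qquad\Sigma(z)=\Sigma_\circ+\sum_{\alpha=1}^rh_\alpha(z)B_\alpha .
$$

Let $\mathcal A=\operatorname{span}\{a_j\}$ and $B_\lambda=\sum_\alpha\lambda_\alpha B_\alpha$. For a subspace $\mathcal W\subseteq\mathbb R^P$, let $X_j(\mathcal W)$ be the set of $[\lambda]\in\mathbb{CP}^{r-1}$ for which the bilinear form $B_\lambda$, restricted to $\mathcal W$, has rank at most $j$. Define

$$
\operatorname{ind}(\mathcal W)=\min\{j-\dim X_j(\mathcal W):X_j(\mathcal W)\neq\emptyset\}.
$$

This index does not depend on the chosen bases. It is at least the smallest of these ranks minus $r-1$.

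**Assumption 1.** The means $\nu_1,\dots,\nu_K$ are affinely independent, and $\operatorname{ind}(\mathcal A^\perp)>\max(r,2d)$.

**Assumption 2.** The number $\kappa(G)=\min_f\int z_1\cdots z_K\,f(z)^2\,dG(z)$ is positive, where $f$ ranges over quadratic forms with unit coefficient norm.

We call $(\theta,G)$ *regular* if both assumptions hold. Assumption 1 asks that the covariance change with the allocation in enough directions. Some such condition is needed, since the graph carries no information when $\Sigma\equiv0$. The means are allowed to lie in the span of the loadings $\phi_{km}$.

Assumption 2 says that the part of $G$ in the open simplex is not carried by a quadric. For $K=2$, three interior support points suffice. The assumption allows all subjects to lie in a small ball at the center of $\Delta$.

**Lemma 2.2.** *Assumption 1 is an open condition on $\theta$. If the means are affinely independent, $M=KP$ and $P\ge d+r+\max(r,2d)$, then it holds for Lebesgue-almost every positive semidefinite block matrix $(\Sigma_{kl})$ with the zero pattern of $\Gamma$.*

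The next two lemmas are the first steps toward the rates. They show that rescaling is the only ambiguity at a regular pair, both globally and to first order.

**Lemma 2.3.** *Let $\theta,\tilde\theta\in\Theta_\Gamma$, let $(\theta,G)$ be regular, and let $\tilde G$ be any law on $\Delta$. If $\mathbb P_{\tilde\theta,\tilde G}=\mathbb P_{\theta,G}$, then there is a unique $T\in\mathcal R_\Gamma$ with $\tilde\theta T=\theta$, and it satisfies $\tilde G=TG$.*

Let $\mathfrak m(G)$ collect the moments of $G$ of orders $0$ to $8$. The moments of $Y$ of these orders form a polynomial map $\mathcal M(\theta,\mathfrak m)$. Here $\theta$ may range over the linear space in which $\Sigma$ has entries in $\mathcal Q_\Gamma$, and $\mathfrak m$ over all linear functionals on polynomials of degree at most $8$ on $\mathbb H$.

**Lemma 2.4.** *Let $(\theta,G)$ be regular, and suppose that the derivative of $\mathcal M$ at $(\theta,\mathfrak m(G))$ vanishes in the direction $(\dot\theta,\dot{\mathfrak m})$. Then $\dot\theta=\frac{d}{d\epsilon}\theta e^{\epsilon L}\big|_{\epsilon=0}$ for a one-parameter subgroup $e^{\epsilon L}$ of $\mathcal R_\Gamma$. If $\dot\theta=0$, then $\dot{\mathfrak m}=0$.*

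## 3 Estimation and Posterior Inference

We quantify separability through the weakly closed classes

$$
\mathcal G(c,\beta)=\{G:\ G(z_k\ge1-\epsilon)\ge c\,\epsilon^\beta\ \text{ for all }k\text{ and }0<\epsilon\le1\},\qquad c,\beta\ge0.
$$

For $\beta=0$, each feature has a fraction at least $c$ of pure subjects. Every Dirichlet law belongs to one of the classes with $c,\beta>0$. For $c=0$ there is no restriction. Put

$$
\rho(\epsilon)=\left\{\frac{1+\beta\log\log(1/\epsilon)}{\log(1/\epsilon)}\right\}^2,\qquad
\rho_N=\begin{cases}\rho(1/N),&c>0,\\1,&c=0.\end{cases}
$$

Throughout, $C$ denotes a constant that may change from line to line. It depends on the fixed dimensions and parameter classes, and not on $N$.

### 3.1 Stability

Fix a compact set $\Theta\subset\Theta_\Gamma$. We compare laws on $\mathbb R^n$ through their moment generating functions:

$$
D(\mathbb P,\mathbb Q)^2=\int_{\mathbb C^n}\Big|\int e^{t'y}\,d(\mathbb P-\mathbb Q)(y)\Big|^2\,\frac{e^{-A\|\operatorname{Re}t\|^2}}{(1+\|\operatorname{Im}t\|)^{n+1}}\,dt .
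$$

The constant $A$ is chosen so large that $\mathbb E_{\theta,G}\,e^{\|Y\|^2/A}$ is bounded over $\theta\in\Theta$ and all $G$.

**Theorem 3.1.** *Fix $c,\beta\geq 0$, and let $\mathcal K$ be a compact set of regular pairs whose first components lie in $\Theta$. There are $C,\epsilon_0>0$ with the following property. Let $(\theta_0,G_0)\in\mathcal K$, let $\theta\in\Theta$, let $G$ be any law on $\Delta$, and suppose that $D=D(\mathbb P_{\theta,G},\mathbb P_{\theta_0,G_0})\le\epsilon_0$. Then there is $T\in\mathcal R_\Gamma$, with $\|T\|,\|T^{-1}\|\le C$, such that:*

1. *$\|\theta T-\theta_0\|\le CD$;*
2. *$\int\|T^{-1}\zeta_{\theta,G}-\zeta_{\theta_0,G_0}\|\,d\mathbb P_{\theta_0,G_0}\le CD\log^C(1/D)$;*
3. *if $c>0$ and $G,G_0\in\mathcal G(c,\beta)$, then $T$ is within $C\rho(D)$ of a permutation matrix.*

The bounds are read as zero when $D=0$. The theorem shows that $\theta$ and the scores are stably determined up to the single matrix $T$. Lemma 2.1 identifies the quantities that $T$ cannot change.

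### 3.2 Minimax Rates

Let $\mathbb P_N$ be the empirical law of the curves. Let $(\hat\theta,\hat G)$ minimize $D(\mathbb P_{\theta,G},\mathbb P_N)$ over $\Theta\times\mathcal G(c,\beta)$ to within $1/N$; it can be chosen measurably from a countable dense set. For a class $\mathcal K$, define

$$
R^{\rm feat}_{N,k}=\inf_{\hat\nu_k,\hat\Sigma_{kk}}\sup_{\mathcal K}\mathbb E\big\{\|\hat\nu_k-\nu_k\|+\|\hat\Sigma_{kk}-\Sigma_{kk}\|\big\},
$$

$$
R^{\rm score}_{N,k}=\inf_{\hat\zeta_k}\sup_{\mathcal K}\mathbb E\int|\hat\zeta_k-(\zeta_{\theta,G})_k|\,d\mathbb P_{\theta,G}.
$$

Our main result is stated on a small fixed neighborhood, which settles the labels of the features.

**Theorem 3.2.** *Let $\theta_*\in\Theta_\Gamma$ satisfy Assumption 1, and let $\Theta$ be the intersection of $\Theta_\Gamma$ with a sufficiently small closed ball about $\theta_*$. Let $\beta\ge0$, $0\le c\le1/(4K)$ and $0<\kappa_0\le\kappa_K$, where $\kappa_K>0$ depends only on $K$. Take*

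$$
\mathcal K=\Theta\times\{G\in\mathcal G(c,\beta):\kappa(G)\ge\kappa_0\}.
$$

*Then the following hold as $N\to\infty$.*

1. *If $k$ is rigid, then $R^{\rm feat}_{N,k}\asymp N^{-1/2}$. Otherwise, $R^{\rm feat}_{N,k}\asymp\rho_N$.*
2. *If $k$ is unnested, then $N^{-1/2}\lesssim R^{\rm score}_{N,k}\lesssim N^{-1/2}\log^CN$. Otherwise, $R^{\rm score}_{N,k}\asymp\rho_N$.*

*The plug-in estimators based on $(\hat\theta,\hat G)$ attain all the upper bounds simultaneously.*

### 3.3 Posterior Contraction

Give $\theta$ a prior on a compact set $\Theta\subset\Theta_\Gamma$. Independently, let

$$
G=G_\circ+\{1-G_\circ(\Delta)\}H,
$$

where $G_\circ$ is a fixed measure of mass less than one, and $H$ is a Dirichlet process whose base measure is a multiple of a Dirichlet law. The choice $G_\circ=0$ imposes no separability. The choice $G_\circ=c\sum_k\delta_{e_k}$ corresponds to $\mathcal G(c,0)$.

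**Theorem 3.3.** *Let the true pair $(\theta_0,G_0)$ be regular, with $G_0\ge G_\circ$. Suppose that the prior gives mass at least $\epsilon^C$ to $\{\|\theta-\theta_0\|\le\epsilon\}$ for all small $\epsilon$. Put $\epsilon_N=N^{-1/2}(\log N)^{K/2}$. Then, for a large constant $C'$,*

$$
\Pi\{D(\mathbb P_{\theta,G},\mathbb P_{\theta_0,G_0})>C'\epsilon_N\mid Y_1,\dots,Y_N\}\to0\quad\text{in probability}.
$$

*Consequently, $\theta$ contracts at rate $\epsilon_N$ up to rescaling. Up to labels, rigid features contract at rate $\epsilon_N$, and the scores of unnested features at rate $N^{-1/2}\log^CN$. If $G_\circ$ satisfies the inequalities defining $\mathcal G(c,\beta)$ with $c>0$, then all features and scores contract, up to labels, at rate $\rho_N$.*

## 4 Examples

### 4.1 Independent and Partially Dependent Features

The empty graph gives the normal compositional model of hyperspectral imaging (Stein, 2003), with added white noise. Every feature is unnested, and Lemma 2.2 applies when $P\ge4K-3$. At regular parameters the pure features are therefore estimable at rate $N^{-1/2}$, even if all subjects are heavily mixed.

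Dependence need not destroy this rate. On a cycle of length at least four, every feature is again unnested. On the path $1-2-3$, the end features are rigid, while the middle feature and all three scores have rate $\rho_N$.

### 4.2 The Model Used for EEG

The single-electrode analysis of Marco et al. (2024) uses the complete graph with $K=2$, $M=3$ and $P=8$. Suppose that $\nu_1-\nu_2$ and the six loadings are linearly independent. With $h=(z_1,z_1^2)'$ and $v_m=\phi_{1m}-\phi_{2m}$, we have

$$
B_\lambda=\sum_{m=1}^3\{\lambda_1(\phi_{2m}v_m'+v_m\phi_{2m}')+\lambda_2v_mv_m'\}.
$$

On $\mathcal A^\perp$ this form has rank $6$ if $\lambda_1\ne0$, and rank $3$ otherwise. Hence the index is $\min(3-0,\,6-1)=3>2$, and Assumption 1 holds.

Under Assumption 2, the membership score can thus be learned at a nearly parametric rate up to an affine change of scale. Its absolute level and the two pure features have minimax rate $(\log N)^{-2}$, even when a fixed fraction of subjects is pure.

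A small number of restrictions removes this difficulty. Let $Q_a(\theta)$ be the covariance matrix of $(f^{(1)}(s_a),\dots,f^{(K)}(s_a))$ at a known location $s_a$, for $a=1,2$.

**Corollary 4.1.** *In Theorem 3.1, let $\Gamma$ be complete, and suppose that $Q_1$ and $Q_2$ are diagonal throughout $\Theta$. Suppose also that, throughout $\mathcal K$, $Q_1$ is invertible and $Q_1^{-1}Q_2$ has distinct diagonal entries. Then $T$ is within $CD$ of a permutation matrix. Up to labels, the estimator with $c=0$ has risk $O(N^{-1/2})$ for every feature and $O(N^{-1/2}\log^CN)$ for every score, uniformly on $\mathcal K$.*

The corollary imposes $K(K-1)$ scalar restrictions, which is the dimension of the rescaling group. For two features it asks for zero correlation at two frequencies, and leaves the rest of the cross-covariance free.

## 5 Discussion

Cross-covariances make functional mixed membership models flexible, and Theorem 3.2 measures the price of that flexibility. When they are unrestricted, the ends of the spectrum can be located only from the edge of the allocation law. Under the assumptions of the theorem, with a fixed fraction of pure subjects, accuracy $\epsilon$ then requires $\log N$ of order $\epsilon^{-1/2}$. Suitable zeros in the cross-covariance reduce the requirement to $N$ of order $\epsilon^{-2}$.

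The results have several limitations. The graph and $K$ are known, Assumption 1 is not claimed to be necessary, and we give no efficient algorithm for the estimator. The logarithmic factors in the fast rates for scores and posteriors are not optimized.

The basis and grid are also fixed. If $\Sigma_{kk}$ is nonsingular, the proof of the lower bound for a non-rigid feature $k$ remains valid with $\sigma=0$, so denser sampling cannot remove it. For low-rank covariances, the joint rates in $N$ and $n$ remain open.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\mathcal S$ be the space of symmetric matrices of the forms in $\mathcal Q_\Gamma$. For $v\in\mathbb R^K$, put $\Gamma(v)=\bigcup_{j:v_j\ne0}\Gamma_j$. Then

$$
\mathcal Sv=\operatorname{span}\{e_l:l\in\Gamma(v)\}.
$$

One inclusion is immediate. For the other, let $v_j\neq0$. Then $e_je_j'v=v_je_j$, and $(e_je_l'+e_le_j')v=v_je_l$ whenever $l\in\Gamma_j$ and $v_l=0$.

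Since $\mathcal Sv=T'\mathcal STv$, we obtain

$$
|\Gamma(Tv)|=|\Gamma(v)|,\qquad\Gamma(w)\subseteq\Gamma(v)\iff\Gamma(Tw)\subseteq\Gamma(Tv).
$$

If $k$ is rigid, then $\{w:\Gamma(w)\subseteq\Gamma(e_k)\}$ is a line. Hence so is $\{w:\Gamma(w)\subseteq\Gamma(Te_k)\}$. The latter contains $e_j$ whenever $T_{jk}\ne0$. Thus $Te_k$ has one nonzero entry, and $\mathbf 1'T=\mathbf 1'$ gives $Te_k=e_\tau$.

If $T_{\tau j}\ne0$ for some $j\ne k$, then $\Gamma(Te_k)\subseteq\Gamma(Te_j)$, so $\Gamma_k\subseteq\Gamma_j$. This is impossible for unnested $k$, which proves (1).

If $T_{kk}\ne0$, then $\Gamma(Te_k)$ contains $\Gamma_k$ and has the same size. The two sets are equal, which proves (2). ∎

### A.2 Proof of Lemma 2.2

Fiber dimension is upper semicontinuous in a projective family. The condition on the index is therefore Zariski open in the restricted forms $B_1,\dots,B_r$. Since a basis of $\mathcal A^\perp$ can be chosen continuously near affinely independent means, Assumption 1 is open.

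Put $p=P-d$. Take the restriction of $B_\lambda$ to be diagonal, with $p$ entries that are linear forms in $\lambda$ in general position. Then $\dim X_j=r-1-(p-j)$ whenever $j\le p$ and $X_j\ne\emptyset$. The index equals $p-r+1>\max(r,2d)$, so the Zariski open set is nonempty. The linear map from block matrices with the zero pattern of $\Gamma$ to the restricted forms is onto. Hence the exceptional block matrices form a null set. ∎

### A.3 Two Auxiliary Lemmas

Put $x_j(t)=a_j't$ and $q_\alpha(t)=\frac12t'B_\alpha t$. The cumulant generating function of $W$ given $z$ is

$$
\psi_z(t)=\psi_\circ(t)+x(t)'u(z)+q(t)'h(z),\tag{1}
$$

where $\psi_\circ$ has degree at most two and does not depend on $z$. Write $\mathcal W=\mathcal A^\perp$.

We use the following standard facts.

- Every component of the complex zero set of $r$ polynomials has codimension at most $r$.
- If the polynomials are homogeneous and the codimension equals $r$, they form a regular sequence. If their Jacobian also has rank $r$ somewhere on each component, their ideal is radical, and the degrees of the components sum to the product of their degrees. These statements follow from unmixedness and Bézout's theorem.
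- If a regular sequence $y$ generates an ideal $I$, and a form of degree $k$ in $y$ with polynomial coefficients lies in $I^{k+1}$, then its coefficients lie in $I$ (Matsumura, 1986, Theorem 16.2).

**Lemma A.1.** *Suppose that Assumption 1 holds.*

1. *If $\mathcal W'\subseteq\mathcal W$ has codimension at most $d$, the differential of $q|_{\mathcal W'}$ is onto at some real point. The same holds for $t\mapsto(x(t),q(t))$ on $\mathbb R^P$.*
2. *Let $\tilde q$ be a vector of $r$ real quadratic forms such that $\sum\tilde q_\alpha^2-\sum q_\alpha^2$ lies in the ideal generated by the products $x_ix_j$. Then, for some orthogonal matrix $O$, every entry of $O\tilde q-q$ is a quadratic form in $x$.*
3. *Let $w_i$ be coordinates of the projection of $t$ on $\mathcal W$. Let $g_j(w)$ complete $q|_{\mathcal W}$ to a basis of the quadratic forms on $\mathcal W$. Then $1$, the $w_i$ and the $g_j$ are linearly independent over $\mathbb R[x,q]$.*

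*Proof.* (1) The differential of $q|_{\mathcal W'}$ fails to be onto exactly on the union of the kernels of the restricted forms $B_\lambda$, $\lambda\ne0$. Stratifying $\lambda$ by rank shows that this complex algebraic set has codimension at least $\operatorname{ind}(\mathcal W')$. Restriction from $\mathcal W$ to $\mathcal W'$ lowers ranks by at most $2d$, so $\operatorname{ind}(\mathcal W')\ge\operatorname{ind}(\mathcal W)-2d\geq1$. The set therefore misses a real point. At such a point for $\mathcal W'=\mathcal W$, the differential of $(x,q)$ is block triangular and onto.

(2) We first work on the complexification of $\mathcal W$, where $\sum q_\alpha^2=\sum\tilde q_\alpha^2$. Let $V$ and $\tilde V$ be the zero sets of $q$ and $\tilde q$, and let $J$ and $\tilde J$ be their Jacobians. The set $\mathcal Z=\{\operatorname{rank}J<r\}$ has codimension greater than $r$, so it contains no component of $V$ or $\tilde V$. Hence $V$ has pure codimension $r$ and degree $2^r$, and the ideal $(q)$ is radical.

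Differentiating the identity at a point of $\tilde V$ gives $J'q=0$. Thus $\tilde V\setminus\mathcal Z\subseteq V$, and every component of $\tilde V$ is a component of $V$. Differentiating twice on $\tilde V\setminus\mathcal Z$ gives $J'J=\tilde J'\tilde J$. The left side has rank $r$, because $J$ is onto and $J'$ is injective. So $\tilde J$ has rank $r$ there, and $\tilde V$ also has degree $2^r$. It follows that $\tilde V=V$.

Consequently $\tilde q=O'q$ on $\mathcal W$ for a real matrix $O$. This matrix is orthogonal, since $q(\mathcal W)$ has nonempty interior. Replace $\tilde q$ by $O\tilde q$.

Now write $t=v+w$, with $v\in\mathcal A$ and $w\in\mathcal W$. Then $\tilde q_\alpha-q_\alpha$ is a bilinear form $b_\alpha(v,w)$ plus a quadratic form in $v$, and the latter is a quadratic form in $x$. The terms linear in $v$ in the hypothesis give $\sum_\alpha q_\alpha(w)b_\alpha(v,w)=0$. Differentiating in $w$ shows that each $b_\alpha(v,\cdot)$ vanishes on $V\setminus\mathcal Z$, and so on $V$. It lies in $(q)$ and has degree one, so it is zero.

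(3) The zero set of $(x,q)$ has codimension $d+r$, so these polynomials form a regular sequence. The listed polynomials are linearly independent modulo $I=(x,q)$. Given a nontrivial relation, collect its terms of lowest total degree $k$ in the symbols $(x,q)$. Their sum lies in $I^{k+1}$. Each of its coefficients is therefore a real linear combination of $1,w_i,g_j$ that lies in $I$, and so is zero. This is a contradiction. ∎

Part (1) implies that $B_1,\dots,B_r$ are linearly independent. Hence

$$
\text{if }\Gamma\text{ is not complete, the entries of }\Sigma(\cdot)\text{ span }\mathcal Q_\Gamma.\tag{2}
$$

Let $\varphi_{\theta,z}$ be the density of $Y$ given $z$.

**Lemma A.2.** *For compact $\Theta$ there is $s_0>0$ with the following property. Let $\theta\in\Theta$ and $z_0\in\Delta$. If two probability measures $H,H'$ on $\{z\in\mathbb H:\|z-z_0\|\le2s_0\}$ have the same moments up to order $m$, then $\|\int\varphi_{\theta,z}\,d(H-H')\|_1\le C2^{-m}$.*

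*Proof.* The covariances are bounded and uniformly positive definite. For small $s_0$, the formula for $\varphi_{\theta,z}(y)$ is holomorphic on the complex ball $\|z-z_0\|\le4s_0$, and is bounded there by $Ce^{-\|y\|^2/C}$. Apply Cauchy's estimate along complex lines through $z_0$. On the ball of half the radius, the Taylor polynomial of degree $m$ has error at most $C2^{-m}e^{-\|y\|^2/C}$. This polynomial integrates to zero against $H-H'$. ∎

### A.4 Proof of Lemma 2.3

The residual gives $\tilde\sigma^2=\sigma^2$. By Assumption 2, we may take $u$ and $h$ centered under $G$, with $h$ orthonormal in $L^2(G)$. Expand $\tilde\psi_z$ in the same way, $\tilde G$-almost surely, using centered $\tilde u$ and at most $r$ centered orthonormal functions $\tilde h$. Pad $\tilde q$ with zeros if necessary. The linear parts of $\psi_\circ$ and $\tilde\psi_\circ$ both equal $t'\mathbb EW$.

*Step 1: the mean spaces agree.* Let $v\in\tilde{\mathcal A}^\perp$ and $w\in\mathcal W'=\mathcal A^\perp\cap\tilde{\mathcal A}^\perp$. The moment generating function of $W-\mathbb EW$ is even on $\tilde{\mathcal A}^\perp$. Its odd part at $w+\epsilon v$ therefore vanishes:

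$$
\int\sinh\{\epsilon\,x(v)'u\}\,e^{q(w+\epsilon v)'h}\,dG=0.
$$

Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\int x(v)'u\;e^{q(w)'h}\,dG=0$. By Lemma A.1(1), $q(\mathcal W')$ has nonempty interior. Uniqueness of Laplace transforms shows that the image under $h$ of the signed measure $x(v)'u\,dG$ is zero.

The map $h$ is injective on $\Delta$, since each $z_k^2$ is an affine function of $h$. Hence $x(v)'u=0$ almost surely, and Assumption 2 gives $x(v)=0$. Thus $\mathcal A\subseteq\tilde{\mathcal A}$, with equality because $\dim\tilde{\mathcal A}\le d$. We can now choose $\tilde u$ so that $\tilde x=x$.

*Step 2: the covariances agree up to forms in $x$.* The fourth cumulant of $t'W$ is

$$
12\sum_\alpha q_\alpha(t)^2+12\,\mathbb E\{(x'u)^2q'h\}+\operatorname{cum}_4(x'u),
$$

and similarly for the second representation. By Lemma A.1(2), $\tilde h$ has exactly $r$ entries, and after rotating them each entry of $\tilde q-q$ is a quadratic form in $x$. Equality of second cumulants shows that $\tilde\psi_\circ-\psi_\circ$ is also such a form. So there is a symmetric matrix $\Lambda(\tilde h)$, affine in $\tilde h$, with

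$$
\tilde\psi_z=\psi_\circ+x'\tilde u+q'\tilde h+x'\Lambda(\tilde h)x .
$$

*Step 3: the remaining form is zero.* By Lemma A.1(1) and analyticity,

$$
\mathbb E\,e^{x'u+s'h}=\mathbb E\,e^{x'\tilde u+s'\tilde h+x'\Lambda(\tilde h)x}\qquad\text{for all }(x,s)\in\mathbb R^{d+r}.
$$

Taking $x=0$ shows that $h$ and $\tilde h$ have the same law. Uniqueness of Laplace transforms in $s$ then gives

$$
\mathbb E(e^{x'u}\mid h=y)=e^{x'\Lambda(y)x}\,\mathbb E(e^{x'\tilde u}\mid\tilde h=y)
$$

for almost every $y$, first for all rational $x$ and then for all $x$. Both $u$ and $\tilde u$ are bounded, so the logarithms of the two expectations are $O(\|x\|)$. Hence $\Lambda(y)=0$. It follows that $(u,h)$ and $(\tilde u,\tilde h)$ have the same law, and so do $(\mu(z),\Sigma(z))$ and $(\tilde\mu(\tilde z),\tilde\Sigma(\tilde z))$.

*Step 4: the rescaling.* Both $\mu$ and $\tilde\mu$ map $\mathbb H$ bijectively onto $\mathbb EW+\mathcal A$. So there is a unique matrix $T$ with $\mathbf 1'T=\mathbf 1'$ and $\tilde\mu\circ T=\mu$, and it is invertible. Step 3 gives $\tilde G=TG$ and $\tilde\Sigma(Tz)=\Sigma(z)$ for $G$-almost every $z$. By Assumption 2, the last identity holds everywhere.

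If $\Gamma$ is not complete, (2) gives $\mathcal Q_\Gamma\subseteq\mathcal Q_\Gamma\circ T$, and the dimensions are equal. If $\Gamma$ is complete, equality is automatic. Thus $T\in\mathcal R_\Gamma$. ∎

### A.5 Proof of Lemma 2.4

The moment of order zero gives $\dot{\mathfrak m}(1)=0$, and the residual then gives $\dot\sigma^2=0$. Let $\dot\psi_z(t)=t'\dot\mu(z)+\frac12t'\dot\Sigma(z)t$. After multiplication by $e^{-\psi_\circ}$, the hypothesis implies

$$
\int\dot\psi_z\,e^{x'u+q'h}\,dG+\dot{\mathfrak m}(e^{x'u+q'h})=0\quad\text{through order }8\text{ in }t.\tag{3}
$$

In the notation of Lemma A.1(3), write

$$
\dot\psi_z=\big\{x'b+q'\gamma+\tfrac12x'\Lambda x\big\}+\sum_iw_i\{\xi_{i0}+x'\xi_i\}+\sum_jg_j\ell_j .
$$

The coefficients $b,\xi_{i0}$ are affine in $u$. The coefficients $\gamma,\Lambda,\xi_i,\ell_j$ have degree at most two in $u$, and $\Lambda$ is symmetric.

By Lemma A.1, equation (3) splits into separate identities for the coefficients of $g_j$, $w_i$ and $1$, in which $x$ and $q$ can be treated as indeterminates. Replace $(x,q)$ by $(\partial_u,\partial_y)$, apply the result to a polynomial $F(u,y)$, and evaluate at the origin. The exponential becomes evaluation at $(u,h(u))$. We obtain

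$$
\int\ell_jF\,dG=0,\tag{4}
$$

$$
\int\{\xi_{i0}F+\xi_i'\nabla_uF\}\,dG=0,\tag{5}
$$

$$
\int\{b'\nabla_uF+\gamma'\nabla_yF+\tfrac12\operatorname{tr}(\Lambda\nabla_u^2F)\}\,dG+\dot{\mathfrak m}(F)=0,\tag{6}
$$

where $F$ and its derivatives are evaluated at $y=h(u)$. If $u$ has weight one and $y$ has weight two, these identities hold for $F$ of weighted degree at most $6$, $7$ and $8$, respectively.

For $\lambda\in\mathbb R^r$, let $E_\lambda=\lambda'\{y-h(u)\}$ and $v_\lambda=\nabla_u(\lambda'h)$. At each point of the open simplex, $v_\lambda$ ranges over all of $\mathbb R^d$, since the gradients of the $z_k^2$ span that space. We now choose $F$ and use Assumption 2 repeatedly.

- In (4), $F=\ell_j$ gives $\ell_j=0$.
- In (5), $F=E_\lambda\,\xi_i'v_\lambda$ gives $\int(\xi_i'v_\lambda)^2dG=0$ for all $\lambda$. So $\xi_i$ vanishes on the support of $G$ in the open simplex, and hence identically. Then $F=\xi_{i0}$ gives $\xi_{i0}=0$.
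- In (6), $F=E_\lambda^2\,v_\lambda'\Lambda v_\lambda$ has weighted degree at most $8$, and gives $\int(v_\lambda'\Lambda v_\lambda)^2dG=0$. Hence $\Lambda=0$.
- In (6), $F=E_\lambda(\lambda'\gamma-v_\lambda'b)$ then gives $\int(\lambda'\gamma-v_\lambda'b)^2dG=0$. Hence $\gamma=(\partial h/\partial u)b$.

Therefore $\dot\psi_z=b'\nabla_u\psi_z$. The affine vector field $b$ on $\mathbb H$ has the form $z\mapsto Lz$ with $\mathbf 1'L=0$, so $\dot\theta=\frac d{d\epsilon}\theta e^{\epsilon L}|_{\epsilon=0}$.

Differentiation along this field preserves $\mathcal Q_\Gamma$. This is automatic for the complete graph, and otherwise follows from (2), because $\dot\Sigma$ has entries in $\mathcal Q_\Gamma$. Exponentiating gives $e^{\epsilon L}\in\mathcal R_\Gamma$. Finally, if $\dot\theta=0$, then (6) with $F=F(u)$ gives $\dot{\mathfrak m}=0$. ∎

### A.6 Proof of Theorem 3.1

The mean value inequality for entire functions on unit balls gives

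$$
\Big|\int e^{t'y}\,d(\mathbb P-\mathbb Q)\Big|\le Ce^{C\|\operatorname{Re}t\|^2}(1+\|t\|)^C\,D(\mathbb P,\mathbb Q).\tag{7}
$$

In particular, $D$ controls the difference of the moments of each fixed order.

**Part 1.** We use the compactness argument familiar from finite mixtures (Nguyen, 2013). Suppose the claim fails for $C=j$ and $\epsilon_0=1/j$, at pairs $(\theta_j,G_j)$ and $(\theta_{0j},G_{0j})$ with discrepancy $D_j$. Along a subsequence, these converge to $(\theta_\infty,G_\infty)$ and to a regular pair $(\theta_0,G_0)$. By (7), the limits give the same law. Let $T_\infty$ be the matrix of Lemma 2.3.

Let $T_j$ minimize $\|\theta_jT-\theta_{0j}\|$ over a compact neighborhood of $T_\infty$ in $\mathcal R_\Gamma$. Uniqueness in Lemma 2.3 gives $T_j\to T_\infty$. Put

$$
v_j=\big(\theta_jT_j-\theta_{0j},\ \mathfrak m(T_j^{-1}G_j)-\mathfrak m(G_{0j})\big).
$$

Then $v_j\to0$, and $\|v_j\|>jD_j$ for large $j$. Let $(\dot\theta,\dot{\mathfrak m})$ be a limit point of $v_j/\|v_j\|$. The corresponding values of $\mathcal M$ differ by $O(D_j)=o(\|v_j\|)$, so Lemma 2.4 applies at $(\theta_0,G_0)$. It gives $\dot\theta=\frac d{d\epsilon}\theta_0e^{\epsilon L}|_{\epsilon=0}$.

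For large $j$, $T_j$ is an interior minimizer. Therefore

$$
\Big\langle\theta_jT_j-\theta_{0j},\ \tfrac d{d\epsilon}\theta_jT_je^{\epsilon L}\big|_{\epsilon=0}\Big\rangle=0 .
$$

Dividing by $\|v_j\|$ and taking limits gives $\|\dot\theta\|^2=0$. Lemma 2.4 then gives $\dot{\mathfrak m}=0$, although $(\dot\theta,\dot{\mathfrak m})$ is a unit vector. This proves part 1.

For the remaining parts, let $\bar G=T^{-1}G$ and $\omega=\bar G-G_0$, and let (1) refer to $\theta_0$. We have $\mathbb P_{\theta,G}=\mathbb P_{\theta T,\bar G}$. Covariances are positive semidefinite, so the real part of a cumulant generating function is at most $C(1+\|\operatorname{Re}t\|^2)$. By part 1, replacing $\theta T$ with $\theta_0$ therefore costs no more than a bound of the form (7). Thus

$$
\mathcal L(t):=\int e^{\psi_z(t)}\,d\omega(z)\quad\text{satisfies}\quad|\mathcal L(t)|\le Ce^{C\|\operatorname{Re}t\|^2}(1+\|t\|)^CD.\tag{8}
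$$

**Part 2.** Let $U(t)=\int(u',h')'\,e^{\psi_z(t)}\,d\omega$, and let $J(t)$ be the Jacobian of $(x,q)$. Differentiating (1) gives the Tweedie-type identity

$$
J(t)'U(t)=\nabla\mathcal L(t)-\mathcal L(t)\nabla\psi_\circ(t).
$$

By Lemma A.1(1), $J$ has a nonzero maximal minor $g$, which is homogeneous of degree $r$. By compactness of $\mathcal K$, we can choose $g$ and a unit vector $v$ with $|g(v)|\ge1/C$. Cramer's rule, Cauchy's estimate and (8) give

$$
\|g(t)U(t)\|\le C(1+\|t\|)^CD\qquad\text{for }\|\operatorname{Re}t\|\le1.
$$

We divide by $g$ using Malgrange's classical argument. Write $g(t+\tau v)=g(v)\prod_i(\tau-\tau_i)$. On $|\tau|=1$ we have $|\tau-\tau_i|=|1-\bar\tau_i\tau|$. The maximum principle for $U(t+\tau v)\prod_i(1-\bar\tau_i\tau)$ yields

$$
|g(v)|\,\|U(t)\|\le\max_{|\tau|=1}\|(gU)(t+\tau v)\|.
$$

Hence, for real $\xi$,

$$
|\mathcal L(i\xi)|+\|U(i\xi)\|\le C\min\{(1+\|\xi\|)^CD,\ e^{-\sigma_0^2\|\xi\|^2/2}\}.
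$$

Let $\varphi^W_{\theta,z}$ be the density of $W$ given $z$. Since $z$ is affine in $u$, Fourier inversion bounds $\int z\varphi^W_{\theta_0,z}\,d\omega$ uniformly by $CD\log^C(1/D)$. Its Gaussian tails, cut at radius $C\sqrt{\log(1/D)}$, give an $L^1$ bound of the same form.

Define $\bar n=\int z\varphi^W_{\theta T,z}\,d\bar G$ and $n_0=\int z\varphi^W_{\theta_0,z}\,dG_0$. With part 1, we obtain $\|\bar n-n_0\|_1\le CD\log^C(1/D)$. The densities of $W$ are $\bar p=\mathbf 1'\bar n$ and $p_0=\mathbf 1'n_0$. The two scores in the statement are $\bar n/\bar p$ and $n_0/p_0$, and both are bounded. Part 2 now follows from

$$
\|\bar n/\bar p-n_0/p_0\|\,p_0\le\|\bar n-n_0\|+C|\bar p-p_0|.
$$

**Part 3.** Along any sequence with $D\to0$, Lemma 2.3 shows that each limit of $T$ maps a law in $\mathcal G(c,\beta)$ to another such law. Both supports have convex hull $\Delta$, so the limit is a permutation matrix in $\mathcal R_\Gamma$. This also settles the case $D=0$. After decreasing $\epsilon_0$ and relabeling, we may assume that $\|T-I\|$ is as small as we wish.

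Let $w\in\mathcal A^\perp$ with $\|w\|\le1$. By (1) and (8) at $t=\sqrt\tau\,w$,

$$
\Big|\int e^{\tau q(w)'h}\,d\omega\Big|\le Ce^{C|\tau|}D\qquad(\tau\in\mathbb C).
$$

Cauchy's estimate on $|\tau|=j$ gives $|\int(s'h)^j\,d\omega|\le C^jD$ for $s=q(w)$.

By Lemma A.1(1) and compactness, these values of $s$ fill a ball whose radius is bounded below. Passing from that ball to a fixed bounded set increases the maximum of a polynomial of degree $j$ by at most a factor $C^j$, by Chebyshev's extremal inequality along lines. Adding a constant to $s'h$ also costs at most $C^j$, by the binomial theorem. Hence

$$
\Big|\int f^j\,d\omega\Big|\le C^jD\qquad\text{for }j\ge1\text{ and }f\text{ in a bounded subset of }\mathcal Q_\Gamma.
$$

Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, whose coefficients are at most $C^m$ in absolute value. We can therefore choose $m\asymp\log(1/D)$ such that

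$$
\Big|\int\mathrm{Ch}_m(1-2f)^2\,d\omega\Big|\le1\quad\text{for all such }f.\tag{9}
$$

Fix $l\in\Gamma_k\setminus\{k\}$, and take $f(z)=(Tz)_k(Tz)_l\in\mathcal Q_\Gamma$. This function lies in $[0,1]$ on the support of $\bar G$, so (9) gives $\int\mathrm{Ch}_m(1-2f)^2\,dG_0\le2$.

Suppose that $T_{lk}=-y<0$. On $\{z\in\Delta:z_k\ge1-y/8\}$ we have $(Tz)_l\le-y/2$ and $(Tz)_k\ge1/2$. Also $\mathrm{Ch}_m(1+y/2)\ge\frac12(1+\sqrt y)^m$. Since $G_0\in\mathcal G(c,\beta)$, it follows that

$$
y^\beta(1+\sqrt y)^{2m}\le C.
$$

Either $y\le m^{-2}$, or $(1+\sqrt y)^{2m}\le Cm^{2\beta}$. In both cases,

$$
y\le C(1+\beta\log m)^2/m^2\le C\rho(D).
$$

Thus $T_{lk}\ge-C\rho(D)$. The same argument with $f=z_kz_l$, and with the two laws exchanged, gives $(T^{-1})_{lk}\ge-C\rho(D)$. For $l\notin\Gamma_k$, both entries vanish by Lemma 2.1(2).

Write $T=I+L$, so that $T^{-1}=I-L+O(\|L\|^2)$. Every off-diagonal entry of $L$ is then at most $C\rho(D)+C\|L\|^2$ in absolute value. The columns of $L$ sum to zero and $\|L\|$ is small, so $\|L\|\le C\rho(D)$. ∎

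### A.7 Proof of Theorem 3.2

**Upper bounds.** The set $\Theta$ is compact, because bounded $\Sigma_{kk}$ imply bounded loadings. By Lemma 2.2 and continuity of $\kappa$, $\mathcal K$ is a compact set of regular pairs.

The discrepancy $D$ is the distance between the means of a Hilbert space valued function of $Y$, whose squared norm is a constant multiple of $e^{\|Y\|^2/A}$. Hence $\mathbb ED(\mathbb P_N,\mathbb P_{\theta_0,G_0})^2\le C/N$. The discrepancy $\hat D$ between the fitted and true laws satisfies

$$
\hat D\le2D(\mathbb P_N,\mathbb P_{\theta_0,G_0})+1/N,\qquad\text{so}\qquad\mathbb E\hat D^2\le C/N .
$$

The losses are bounded, so the event $\hat D>N^{-1/4}$ contributes $O(N^{-1/2})$. On its complement, apply Theorem 3.1. Since $\Theta$ is small and the means are distinct, the permutation in that theorem is the identity, and $\tau=k$ in Lemma 2.1.

For rigid $k$ we have $Te_k=e_k$, so the feature loss is at most $C\hat D$. For unnested $k$ we have $(T^{-1}z)_k=z_k$, so the score loss is at most $C\hat D\log^C(1/\hat D)$. If $c>0$, parts 1–3 together bound every loss by $C\rho(N^{-1/4})\le C\rho_N$. Taking expectations proves the upper bounds.

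**Lower bounds.** We use Le Cam's two-point bound. If the losses under two hypotheses always sum to at least $s$, and the two sample laws have total variation distance at most $1/2$, then the minimax risk is at least $s/4$.

Let $G_*$ be the average of the uniform law on $\Delta$ and the uniform law on its vertices. Set $\kappa_K=\kappa(G_*)/4$.

*The parametric bounds.* Let $\epsilon=aN^{-1/2}$, with $a$ small. For features, start from $(\theta_*,G_*)$ and add the same vector of length $\epsilon$ to every mean. By convexity, the Kullback–Leibler divergence is at most $C\epsilon^2$ per curve.

For scores, replace $G_*$ by $\{1+\epsilon(z_k-\int z_k\,dG_*)\}\,dG_*$. The divergence is at most $\epsilon^2$. If $p$ and $\tilde p$ are the two densities of $Y$, the score changes by $\epsilon\operatorname{Var}(z_k\mid Y)\,p/\tilde p$, and $1/2\le\tilde p/p\le2$. The conditional variance is positive. Both risks are therefore at least of order $N^{-1/2}$.

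*The slow bounds.* Let $l\ne k$ satisfy $\Gamma_l\subseteq\Gamma_k$. It suffices to bound the risks for feature $k$ and for scores $k$ and $l$. For small $\eta>0$, define

$$
Tz=z+\eta z_k(e_k-e_l),\qquad\tilde\theta=\theta_*T .
$$

This replaces $f^{(k)}$ by $(1+\eta)f^{(k)}-\eta f^{(l)}$, which is still uncorrelated with all features outside $\Gamma_k$. So $\tilde\theta\in\Theta$. Also $\Delta\subset T\Delta$, and the mean of feature $k$ moves by $\eta\|\nu_k-\nu_l\|$.

If $c=0$, fix a small $\eta$ and set $G=\bar G=G_*$.

If $c>0$, take $s_0<1$ from Lemma A.2 and put

$$
m=\lceil2\log_2N\rceil,\qquad\ell=1+\beta\log m,\qquad\eta=\frac{s_0\ell^2}{4m^2}\asymp\rho_N .
$$

Consider polynomials of degree at most $m$ with the supremum norm on $[0,s_0]$. By Chebyshev's extremal inequality, evaluation at $-\eta$ has norm

$$
\mathrm{Ch}_m\{1+\ell^2/(2m^2)\}\le\cosh\ell\le3m^\beta .
$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\omega^+-\omega^-$ on $[0,s_0]$ with total variation at most $3m^\beta$. Let $b$ be the mass of $\omega^+$, so that $1\le b\le3m^\beta$. Then

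$$
H=\omega^+/b,\qquad H'=(\delta_{-\eta}+\omega^-)/b
$$

are probability measures with the same moments up to order $m$. Place them on the line $s\mapsto e_k+s(e_l-e_k)$, where $s=-\eta$ is the point $Te_k$. Set $G=(G_*+H)/2$ and $\bar G=(G_*+H')/2$.

In both cases, let $\tilde G=T^{-1}\bar G$, which is a law on $\Delta$. We compare $(\theta_*,G)$ with $(\tilde\theta,\tilde G)$. For small $\eta$, both allocation laws have $\kappa\ge\kappa_K$.

We check the vertex condition when $c>0$. The law $G$ has mass at least $1/(4K)$ at each vertex, and so does $\tilde G$ at each vertex other than $e_k$. For $\epsilon\ge\eta$, the set $\{z_k\ge1-\epsilon\}$ contains $T^{-1}e_k$, which has $\tilde G$-mass at least $1/(4K)$. For $\epsilon<\eta$, it contains $e_k$, which has mass at least $m^{-\beta}/6$. This exceeds $c\epsilon^\beta$, because $c\le1/8$ and $\eta\le1/m$ for large $N$. Thus both pairs belong to $\mathcal K$.

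Since $\mathbb P_{\tilde\theta,\tilde G}=\mathbb P_{\theta_*,\bar G}$, the two densities satisfy $\|p-\tilde p\|_1\le CN^{-2}$. They are equal when $c=0$, and Lemma A.2 applies when $c>0$. The sample laws are therefore within $C/N$ in total variation, and $R^{\rm feat}_{N,k}\gtrsim\eta$.

Finally, $G$ and $\bar G$ have the same mean, and $T^{-1}z=z-\frac{\eta}{1+\eta}z_k(e_k-e_l)$. For $j\in\{k,l\}$, the two score losses sum to at least

$$
\int|\zeta_j-\tilde\zeta_j|\min(p,\tilde p)\ge\Big|\int z_j\,d(G-\tilde G)\Big|-\|p-\tilde p\|_1\ge\frac{\eta}{4K(1+\eta)}-CN^{-2}.
$$

Hence $R^{\rm score}_{N,j}\gtrsim\eta$. ∎

### A.8 Proof of Theorem 3.3

We follow the discretization method of Ghosal and van der Vaart (2001). Partition $\Delta$ into finitely many cells of diameter at most $s_0$. On each cell, use Carathéodory's theorem to match the moments of $H$ up to order $m\asymp\log(1/\epsilon)$. By Lemma A.2, any $H$ can thus be replaced, with $L^1$ error $\epsilon$ in the density, by a law with $J\le C\log^d(1/\epsilon)$ atoms.

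The map $(\theta,z)\mapsto\varphi_{\theta,z}$ is Lipschitz in $L^1$. Discretizing $\theta$, the atoms and the weights shows that the $L^1$ and Hellinger entropies of the model are at most $C\log^K(1/\epsilon)$.

Apply this approximation to the true $H$, and move its atoms to a maximal $\epsilon$-separated subset of $\Delta$. Let $w_j$ be the resulting weights. Let $U_j$ be the disjoint open balls of radius $\epsilon/2$ about the atoms, and let $U_0$ be the rest of $\Delta$. Each ball has base measure at least $\epsilon^C$.

Under the prior, $H(U_j)=\gamma_j/\sum_i\gamma_i$ for independent gamma variables whose shapes are the base measures of the sets. The event that $\gamma_0\le\epsilon$ and $w_j\le\gamma_j\le w_j+\epsilon/J$ for all $j\geq1$ has probability at least $\epsilon^{C(J+1)}$. On this event, and on $\|\theta-\theta_0\|\le\epsilon$, we have $\|p-p_0\|_1\le C\epsilon$. Thus

$$
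\Pi(\|p-p_0\|_1\le C\epsilon)\ge\exp\{-C\log^K(1/\epsilon)\}.
$$

All model densities lie between $C^{-1}e^{-C\|y\|^2}$ and $Ce^{-\|y\|^2/C}$. So $\int p_0(p_0/p)^a$ is uniformly bounded for some $a\in(0,1]$. Under this condition, Theorem 5 of Wong and Shen (1995) shows that Hellinger distance at most $\delta$ makes the first two moments of $\log(p_0/p)$ of order at most $\delta^2\log^2(1/\delta)$. Taking $\epsilon=N^{-2}$, we find that the set on which both moments are at most $\epsilon_N^2$ has prior mass at least $e^{-CN\epsilon_N^2}$.

The entropy at scale $\epsilon_N$ is at most $CN\epsilon_N^2$. By Theorem 2.1 of Ghosal et al. (2000), these two bounds imply posterior contraction at rate $\epsilon_N$ in the Hellinger distance $d_H$. The Cauchy–Schwarz inequality gives

$$
D\le C\int e^{\|y\|^2/(2A)}|p-p_0|\le C\,d_H(p,p_0),
$$

which proves the first claim. The others follow from Theorem 3.1, with $\mathcal K=\{(\theta_0,G_0)\}$, and Lemma 2.1. ∎

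### A.9 Proof of Corollary 4.1

We have $Q_a(\theta T)=T'Q_a(\theta)T$. For small $D$, Theorem 3.1(1) shows that

$$
Q_1(\theta T)^{-1}Q_2(\theta T)=T^{-1}\,Q_1(\theta)^{-1}Q_2(\theta)\,T
$$

is within $CD$ of the diagonal matrix $Q_1(\theta_0)^{-1}Q_2(\theta_0)$. The eigenvalues of the latter are uniformly separated on $\mathcal K$. The columns of $T^{-1}$ are linearly independent eigenvectors of the displayed matrix, and each sums to one. Simple eigenvectors are locally Lipschitz functions of the matrix, so these columns are within $CD$ of $e_1,\dots,e_K$ in some order. The risk bounds follow as in Section A.7. ∎
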